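\documentclass{amsart}
\usepackage{amsmath,amsthm}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ccdot}{\,\cdot\,}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Bounding an approximating Markov Chain]{Bounding an approximating
Markov Chain without a bounding chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

This note gives a short proof of the coupling theorem of Johndrow and
Mattingly \cite[Theorem~9]{JM}. That theorem bounds the fraction of time
during which a Markov chain and an approximation to it disagree: in mean,
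almost surely, in mean square and with an exponential tail. The original
proof dominates the disagreement process by an auxiliary Markov chain and
then solves a Poisson equation for that chain. Both steps can be dropped.
If $D_k$ is the indicator of disagreement at time $k$, the two hypotheses
combine into the single inequality
\[
 \E(D_{k+1}\mid\text{past})\le D_k+\epsilon-(\alpha+\epsilon)D_k .
\]
Summing over $k$ bounds the number of disagreements, path by path, in terms
of a sum of centered Bernoulli variables. We obtain all four estimates, two
of them with better constants, and without the restriction
$\epsilon<1-\alpha$ which the original proof adds to the hypotheses. We also
deduce the bounds on time averages and stopped paths in
\cite[Theorems~5, 7 and~10]{JM}. One of these, the mean square bound in
\cite[Theorem~5]{JM}, is false as printed for some large values of
$\epsilon$; we give a counterexample and a corrected form.

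The coupling is the one used in \cite{JM}, a maximal coupling
\cite{Lindvall} applied at each step. It had been used to compare processes
with different transition laws in \cite{BFG,KG}. The closest argument we
know is that of Rudolf, Smith and Quiroz \cite[Theorem~19.2.1]{RSQ}, who
take expectations in an inequality like the one above and iterate; see also
\cite[Corollary~3.5]{JM2}. Such recursions control the marginal laws, as in
\cite{Mit,RS,JMMD}, and our estimate in mean is a variant of them. The point
here is that the conditional inequality gives the three pathwise estimates
as well. Summing a drift inequality is a standard device
\cite[Chapter~14]{MT}, and we finish, as \cite{JM} does, with the martingale
estimate of Hoeffding and Azuma \cite{Hoeffding,Azuma}. Couplings designed
to delay the first disagreement are studied in \cite{MEXIT}.

Section~\ref{sec:basic} fixes notation and recalls two classical facts, the
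second of which is proved in the Appendix. Section~\ref{sec:nearby} states
the assumptions and the approximation results. Section~\ref{sec:coupling}
states the main theorem, and Section~\ref{sec:using} derives the
approximation results from it. The main theorem is proved in
Sections~\ref{sec:construct} and~\ref{sec:analysis}, and the first
disagreement is treated in Section~\ref{sec:first}. In
Section~\ref{sec:sharp} we test the constants on an example.

\section{Basic probabilistic statements}\label{sec:basic}

Throughout, $\X$ is a Polish space and all functions are measurable. For
probability measures $m_1,m_2$ on $\X$ and bounded $f\colon\X\to\R$, write
\[
 \|m_1-m_2\|_{TV}=\sup_A|m_1(A)-m_2(A)|\,,\qquad
 |f|_*=\inf_{c\in\R}\sup_{x\in\X}|f(x)-c|\,,
\]
so that $|f(x)-f(y)|\le2|f|_*\one_{\{x\neq y\}}$. We put
$[x]^+=\max(x,0)$.

The measure $m=m_1\wedge m_2$ has mass $1-\|m_1-m_2\|_{TV}$. The
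\emph{maximal coupling} of $m_1$ and $m_2$ is
\begin{equation}\label{eq:maximal}
 m(du)\,\delta_u(dv)+\frac{(m_1-m)(du)\,(m_2-m)(dv)}{\|m_1-m_2\|_{TV}}\,,
\end{equation}
with the second term omitted if $m_1=m_2$. Its marginals are $m_1$ and
$m_2$. Since $m_1-m$ and $m_2-m$ are mutually singular, it gives mass
$\|m_1-m_2\|_{TV}$ to $\{u\neq v\}$.

The other fact we need is the Bernoulli case of the Hoeffding--Azuma
inequality.

\begin{lemma}\label{lem:coin}
Let $(D_k)_{k\ge0}$ be $\{0,1\}$-valued and adapted to a filtration
$(\G_k)$. For $n\ge1$ and $t>0$, the martingale
\begin{equation}\label{eq:M}
 M_n=\sum_{k=0}^{n-1}\big(D_{k+1}-\E(D_{k+1}\mid\G_k)\big),\qquad M_0=0,
\end{equation}
satisfies $\E M_n^2\le n/4$ and
$\PP(\max_{k\le n}M_k\ge t)\le e^{-2t^2/n}$.
\end{lemma}

\section{Two nearby Markov chains}\label{sec:nearby}

Let $X=(X_n)$ and $X^\epsilon=(X^\epsilon_n)$ be Markov chains on $\X$ with
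kernels $\P$ and $\P_\epsilon$. The following are Assumptions~2 and~3 of
\cite{JM}, written for one fixed value of $\epsilon>0$.

\begin{assumption}\label{a:close}
For every $x\in\X$, one has
$\|\P(x,\ccdot)-\P_\epsilon(x,\ccdot)\|_{TV}\le\epsilon$.
\end{assumption}

\begin{assumption}\label{a:cross}
For some $\alpha\in(\epsilon,1)$ and every $x,y\in\X$, one has
\[
 \|\P(x,\ccdot)-\P_\epsilon(y,\ccdot)\|_{TV}\le1-\alpha\,.
\]
\end{assumption}

We abbreviate
\[
 s=\alpha+\epsilon\,,\qquad p=\frac{\epsilon}{\alpha+\epsilon}\,,\qquad
 r=1-\alpha-\epsilon\,,
\]
and note that $|r|<1$ and $\alpha/s>1/2$. The difference between the two
time averages of $f$ is denoted by
\[
 \Delta_nf=\frac1n\sum_{k=0}^{n-1}\big(f(X_k)-f(X_k^\epsilon)\big).
\]

\begin{theorem}\label{thm:avg}
Let Assumptions~\ref{a:close} and~\ref{a:cross} hold, let $\nu_1,\nu_2$ be
probability measures on $\X$, and put $d=\|\nu_1-\nu_2\|_{TV}$. For all
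$n\ge1$,
\[
 \Big\|\frac1n\sum_{k=0}^{n-1}\nu_1\P^k
 -\frac1n\sum_{k=0}^{n-1}\nu_2\P_\epsilon^k\Big\|_{TV}
 \le p+\frac{1-r^n}{ns}(d-p)\,.
\]
Moreover, there are a coupling of the chains with initial laws $\nu_1,\nu_2$
and a finite random variable $K$ such that, for all bounded nonconstant $f$,
all $n\ge1$ and all $\lambda>0$,
\begin{gather}
 |\Delta_nf|\le2|f|_*\Big(p+\frac Kn+2\sqrt{\frac{\log n}{n}}\Big)
 \quad\text{almost surely},\label{eq:fas}\\
 \E(\Delta_nf)^2\le4|f|_*^2
 \Big(p^2+\frac{d}{n^2s^2}+\frac{1+8\epsilon d}{4ns^2}\Big),\label{eq:fL2}\\
 \PP\Big(|\Delta_nf|\ge2|f|_*\Big(p+\frac{\one_{\{X_0\neq X_0^\epsilon\}}}{ns}
 +\frac{\lambda}{\sqrt n}\Big)\Big)\le e^{-2s^2\lambda^2}.\label{eq:ftail}
\end{gather}
\end{theorem}

\begin{remark}\label{rem:printed}
In \cite[Theorem~5]{JM}, the bound \eqref{eq:fas} appears without $|f|_*$,
which presupposes that $f$ is normalized, and \eqref{eq:ftail} appears with
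the larger right side $e^{-s^2\lambda^2/2}$. The mean square bound printed
there is
\begin{equation}\label{eq:printed}
 \E(\Delta_nf)^2\le4|f|_*^2
 \Big(p^2+\frac{2}{n^2s^2}+\frac{2\alpha^2}{ns^4}\Big).
\end{equation}
Its derivation uses $2\|f\|_\infty^2$ where $4\|f\|_\infty^2$ is needed, and
so gives twice this right side. Our \eqref{eq:fL2} always implies that
doubled bound, because $2\epsilon/(ns^2)\le p^2+1/(ns)^2$ and
$\alpha/s>1/2$. It implies \eqref{eq:printed} itself whenever
$\epsilon d\le1/8$, in particular if $\epsilon\le1/8$ or $\nu_1=\nu_2$.
Section~\ref{sec:sharp} shows that \eqref{eq:printed} cannot hold without
some restriction.
\end{remark}

Next let $\tau$ be a stopping time for the coordinate filtration
$(\mathcal F_n)$ on the path space $\X^\N$. Unless another path is
indicated, $\tau$ is evaluated at $X$.

\begin{theorem}\label{thm:path}
Let Assumption~\ref{a:close} hold, let $X_0$ and $X_0^\epsilon$ have the
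same law, and let $\E\tau<\infty$. Every $\mathcal F_\tau$-measurable
$g\colon\X^\N\to\R$ satisfies
\[
 \|\mathrm{Law}(g(X))-\mathrm{Law}(g(X^\epsilon))\|_{TV}\le\epsilon\,\E\tau\,.
\]
\end{theorem}

\section{Counting Disagreements Through Coupling}\label{sec:coupling}

For a coupling of the two chains, set
\[
 D_k=\one_{\{X_k\neq X_k^\epsilon\}}\,,\qquad N_n=\sum_{k=0}^{n-1}D_k\,,
 \qquad d=\PP(X_0\neq X_0^\epsilon)\,.
\]
The main theorem is the following.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:close} and~\ref{a:cross} hold. Any initial pair
$(X_0,X_0^\epsilon)$ extends to a coupling of the two chains for which, for
all $n\ge1$,
\begin{equation}\label{eq:mean}
 \frac{\E N_n}{n}\le p+\frac{1-r^n}{ns}(d-p)\,.
\end{equation}
There is a finite random variable $K$ such that, almost surely,
\begin{equation}\label{eq:as}
 \frac{N_n}{n}\le p+\frac Kn+2\sqrt{\frac{\log n}{n}}
 \qquad\text{for all }n\ge1\,.
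\end{equation}
For all $n\ge1$ and $\lambda>0$ one also has
\begin{gather}
 \E\Big(\Big[\frac{N_n}{n}-p\Big]^+\Big)^2
 \le\frac{d}{n^2s^2}+\frac1{4ns^2}\,,\label{eq:L2}\\
 \E\Big(\frac{N_n}{n}\Big)^2
 \le p^2+\frac{d}{n^2s^2}+\frac{1+8\epsilon d}{4ns^2}\,,\label{eq:raw}\\
 \PP\Big(\frac{N_n}{n}\ge p+\frac{D_0}{ns}+\frac{\lambda}{\sqrt n}\Big)
 \le e^{-2s^2\lambda^2}\,.\label{eq:tail}
\end{gather}
\end{theorem}

This contains \cite[Theorem~9]{JM} in full. Its first two assertions are
\eqref{eq:mean} and \eqref{eq:as}. Its third is \eqref{eq:L2} with right
side $2/(n^2s^2)+2\alpha^2/(ns^4)$, which is at least twice ours since
$\alpha/s>1/2$. Its fourth is \eqref{eq:tail} with right side
$e^{-s^2\lambda^2/2}$. The additional estimate \eqref{eq:raw} is included
for use in Theorem~\ref{thm:avg}.

The coupling is defined without reference to Assumption~\ref{a:cross}, and
it also controls the first disagreement $S_\epsilon=\inf\{n:D_n=1\}$.

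\begin{theorem}\label{thm:first}
Let Assumption~\ref{a:close} hold and let $\E\tau<\infty$. If
$X_0=X_0^\epsilon$, the same coupling satisfies
$\PP(S_\epsilon\le\tau)\le\epsilon\,\E\tau$.
\end{theorem}

\subsection{Applying the Coupling}\label{sec:using}

Both deductions follow \cite[Section~3.1]{JM}.

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Apply Theorem~\ref{thm:main} with $(X_0,X_0^\epsilon)$ drawn from the
maximal coupling of $\nu_1$ and $\nu_2$, so that the two meanings of $d$
agree. Since $|\nu_1\P^k(A)-\nu_2\P_\epsilon^k(A)|\le\E D_k$ for every
measurable $A$, the first claim follows from \eqref{eq:mean}. Since
$|\Delta_nf|\le2|f|_*N_n/n$, the others follow from \eqref{eq:as},
\eqref{eq:raw} and \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Start the coupling with $X_0=X_0^\epsilon$. Whether a path belongs to
$\{\tau=k,\ g=c\}\in\mathcal F_k$ depends only on its coordinates
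$0,\dots,k$. Hence $g(X)=g(X^\epsilon)$ on $\{S_\epsilon>\tau\}$, and
Theorem~\ref{thm:first} bounds the probability of the complement.
\end{proof}

\subsection{Definition of the Coupling}\label{sec:construct}

Let $\Q((x,y),\ccdot)$ be the maximal coupling \eqref{eq:maximal} of
$\P(x,\ccdot)$ and $\P_\epsilon(y,\ccdot)$. This is a Markov kernel because,
on a Polish space, the densities of these two measures with respect to their
sum have versions which are jointly measurable in all variables. Let
$(X_n,X_n^\epsilon)$ be the chain with kernel $\Q$ and the given initial
pair, and let $(\G_n)$ be its natural filtration. Given $\G_n$, the laws of
$X_{n+1}$ and $X_{n+1}^\epsilon$ are $\P(X_n,\ccdot)$ and
$\P_\epsilon(X_n^\epsilon,\ccdot)$, so this is a coupling of the two chains.

By construction,
$\E(D_{k+1}\mid\G_k)=\|\P(X_k,\ccdot)-\P_\epsilon(X_k^\epsilon,\ccdot)\|_{TV}$.
This is at most $\epsilon$ when $D_k=0$, by Assumption~\ref{a:close}, and at
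most $1-\alpha$ when $D_k=1$, by Assumption~\ref{a:cross}. In both cases,
\begin{equation}\label{eq:drift}
 \E(D_{k+1}\mid\G_k)\le D_k+\epsilon-sD_k=p+r(D_k-p)\,.
\end{equation}

\subsection{Analysis of the Disagreements}\label{sec:analysis}

We prove Theorem~\ref{thm:main} from \eqref{eq:drift}. No other property of
the chains is used.

\subsubsection{Control in Mean}

Put $e_k=\E D_k-p$. By \eqref{eq:drift}, $e_k-re_{k-1}\le0$. Since $|r|<1$,
\[
 s\sum_{k=0}^{n-1}e_k
 =(1-r^n)e_0+\sum_{k=1}^{n-1}(1-r^{n-k})(e_k-re_{k-1})
 \le(1-r^n)e_0\,.
\]
The equality holds because each $e_k$ has coefficient $1-r=s$ in the middle
expression. Dividing by $ns$ gives \eqref{eq:mean}.

\subsubsection{Tail, Variance and Almost Sure Control}

Let $M_n$ be the martingale \eqref{eq:M}. Summing \eqref{eq:drift} over
$k<n$ gives $M_n\ge D_n-D_0-n\epsilon+sN_n$. As $D_n\ge0$,
\begin{equation}\label{eq:key}
 sN_n\le n\epsilon+D_0+M_n\,.
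\end{equation}
The remaining estimates come from \eqref{eq:key} and Lemma~\ref{lem:coin}.

On the event in \eqref{eq:tail} we have $M_n\ge s\lambda\sqrt n$, which has
probability at most $e^{-2s^2\lambda^2}$.

Since $\E(M_n\mid\G_0)=0$, every constant $c$ satisfies
\[
 \E(c+D_0+M_n)^2=\E(c+D_0)^2+\E M_n^2\le c^2+2cd+d+n/4\,.
\]
By \eqref{eq:key}, the choice $c=0$ bounds $\E([sN_n-n\epsilon]^+)^2$ and
the choice $c=n\epsilon$ bounds $\E(sN_n)^2$. Dividing by $n^2s^2$ gives
\eqref{eq:L2} and \eqref{eq:raw}.

Finally, $\PP\big(\max_{n\le2^j}M_n\ge\sqrt{2^j\log j}\,\big)\le j^{-2}$ for
$j\ge2$. Apply the Borel--Cantelli lemma and, for each $n$, take $j$ with
$n\le2^j<2n$. Almost surely $M_n\le\sqrt{2n\log\log_2(2n)}$ for all large
$n$. This bound is $o(\sqrt{n\log n})$, so
\[
 K=\sup_{n\ge1}\Big[\frac{D_0+M_n}{s}-2\sqrt{n\log n}\Big]^+
\]
is almost surely finite, and \eqref{eq:key} gives \eqref{eq:as}.
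Theorem~\ref{thm:main} is proved.\qed

\begin{remark}
The process $D_k$ need not be Markov. For this reason \cite{JM} builds a
second, monotone coupling of it with a two-state chain, which is where
$\epsilon<1-\alpha$ enters, and computes that chain's stationary law, second
eigenvector and Poisson solution. The solution turns out to be
$y\mapsto y/s$ plus a constant. Thus the indicator is its own Lyapunov
function, and since only upper bounds are wanted, the inequality
\eqref{eq:drift} does the work of the Poisson equation with no Markov
property. The dyadic times above repair a separate point. In \cite{JM} the
Borel--Cantelli lemma is applied to the bounds $2n^{-2s^2}$, which are
summable only when $s^2>1/2$.
\end{remark}

\subsection{Analysis of the First Disagreement}\label{sec:first}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
The event $\{\tau>k,\ D_k=0\}$ belongs to $\G_k$, and on it
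$\E(D_{k+1}\mid\G_k)\le\epsilon$ by Assumption~\ref{a:close}. Since $D_0=0$,
\[
 \PP(S_\epsilon\le\tau)\le\sum_{k\ge0}\PP(\tau>k,\ D_k=0,\ D_{k+1}=1)
 \le\epsilon\sum_{k\ge0}\PP(\tau>k)=\epsilon\,\E\tau\,.\qedhere
\]
\end{proof}

\section{Sharpness}\label{sec:sharp}

None of the proofs above depends on this section. Take $\X=\{0,1\}$ and
$\epsilon<1/2$, and let $\P(x,\{1\})=0$ and $\P_\epsilon(x,\{1\})=\epsilon$
for both values of $x$. The assumptions hold with $\alpha=1-\epsilon$, so
that $s=1$. Start from $X_0=0$ and $X_0^\epsilon=1$. The chain $X$ is
constant, so there is only one coupling, and $N_n-1$ is binomial with
parameters $n-1$ and $\epsilon$.

Here \eqref{eq:mean} is an equality. By the central limit theorem, the
probability in \eqref{eq:tail} tends, as $n\to\infty$, to the standard
normal tail at $\lambda/\sqrt{\epsilon\alpha}$. Letting $\lambda\to\infty$
and then $\epsilon\uparrow1/2$ shows that the $2$ in the exponent of
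\eqref{eq:tail} cannot be replaced by a larger universal constant.

Now take $f(x)=x$, for which $|f|_*=1/2$. Then
\[
 n^2\,\E(\Delta_nf)^2=\E N_n^2
 =n^2\epsilon^2+3n\epsilon\alpha+\alpha(\alpha-\epsilon)\,,
\]
whereas \eqref{eq:printed} would bound this by
$n^2\epsilon^2+2n\alpha^2+2$. So \eqref{eq:printed} fails for large $n$ as
soon as $\epsilon>\frac23\alpha$; one instance is $\epsilon=0.45$ and
$n=20$. The failure persists if $\alpha$ is lowered slightly, and hence
occurs within the range $\epsilon<1-\alpha$ treated in \cite{JM}. In that
range, $\frac23$ is exactly the largest ratio $\epsilon/\alpha$ which
guarantees \eqref{eq:printed}.

\begin{proposition}
In the setting of Theorem~\ref{thm:avg}, if $\epsilon\le1-\alpha$ and
$\epsilon\le\frac23\alpha$, then \eqref{eq:printed} holds for all initial
laws.
\end{proposition}

\begin{proof}
Put $q=\alpha/s=1-p$ and $u_k=p+qr^k$, with $u_0=1$. Since $r\ge0$,
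iterating \eqref{eq:drift} gives $\E(D_{j+k}\mid\G_j)\le u_k$, and therefore
$\E D_jD_{j+k}\le u_ju_k$ for $j,k\ge0$. Hence
\[
 \E N_n^2\le2\sum_{j+k<n}u_ju_k-\sum_{j<n}u_j
 \le n(n+1)p^2+\frac{4npq}{s}+\frac{2q^2}{s^2}-np\,.
\]
The right side equals $n^2p^2+\big(npq\,s(4-s)+2q^2\big)/s^2$. As
$s(4-s)\le3$ and $3p\le2q$, it is at most $n^2p^2+(2nq^2+2)/s^2$. Multiply
by $4|f|_*^2/n^2$.
\end{proof}

\appendix

\section{Proof of the basic martingale estimate}

The argument is Hoeffding's \cite{Hoeffding}.

\begin{proof}[Proof of Lemma~\ref{lem:coin}]
Given $\G_k$, the variable $D_{k+1}$ is Bernoulli with some parameter $\pi$.
The increments of $M$ are orthogonal, with conditional variance
$\pi(1-\pi)\le1/4$, so $\E M_n^2\le n/4$. The function
\[
 h(\theta)=\log\E\big(e^{\theta(D_{k+1}-\pi)}\mid\G_k\big)
 =\log(1-\pi+\pi e^\theta)-\pi\theta
\]
has $h(0)=h'(0)=0$ and $h''(\theta)=w(1-w)\le1/4$, where
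$w=\pi e^\theta/(1-\pi+\pi e^\theta)$. Thus $h(\theta)\le\theta^2/8$, and
successive conditioning gives $\E e^{\theta M_n}\le e^{n\theta^2/8}$. For
$\theta=4t/n$, Doob's maximal inequality applied to the nonnegative
submartingale $e^{\theta M_k}$ yields
\[
 \PP\Big(\max_{k\le n}M_k\ge t\Big)\le e^{-\theta t}\,\E e^{\theta M_n}
 \le e^{-2t^2/n}\,.\qedhere
\]
\end{proof}

\end{document}
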